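\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,eucal}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CM}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\title[Optimal rates for random circulant matrices]{Optimal rates in
the Gaussian law for random circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $n\times n$ circulant matrices generated by independent
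centered complex random variables with unit variance and a common
covariance matrix. With no further assumption, the expected
Wasserstein distance $W_1$ from the normalized spectral measure to the
complex normal law is determined up to absolute constant factors. If
the fourth moments are uniformly bounded, it has order
$\sqrt{(\log n)/n}$, and the squared distance $W_2^2$ is asymptotic, in
mean and in probability, to $(\log n)^2/(8n)$.
\end{abstract}

\maketitle

\section{Introduction}

Let $X_0,X_1,\dotsc$ be independent complex random variables, and let
\[
\CM_n=\big[X_{(l-k)\bmod n}\big]_{k,l=0}^{n-1}
\]
be the circulant matrix generated by the first $n$ of them. The
discrete Fourier transform diagonalizes $n^{-1/2}\CM_n$, whose
eigenvalues and empirical spectral measure are
\[
\lambda_k=\frac1{\sqrt n}\sum_{j=0}^{n-1}\omega_n^{jk}X_j,
\qquad
\mu_n=\frac1n\sum_{k=0}^{n-1}\delta_{\lambda_k},
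\]
with $\omega_n=e^{2\pi i/n}$. Our standing assumption is that, for some
$\alpha\in\C$ and all $j$,
\begin{equation}\label{E:moments}
\E X_j=0,\qquad \E X_j^2=\alpha,\qquad \E\abs{X_j}^2=1.
\end{equation}
Meckes \cite[Theorem 1]{Meckes} proved that \eqref{E:moments} and
Lindeberg's condition imply that $\mu_n$ converges weakly, in
expectation and in probability, to the measure $\gamma$ with density
$g(z)=\pi^{-1}e^{-\abs z^2}$. Earlier results of this type for real
entries appear in \cite{FL,BM,BB}, and extensions to other finite
groups in \cite{Meckes2,Adamczak}. Fluctuations of the empirical
distribution of the $\abs{\lambda_k}^2$ and of polynomial statistics
were studied in \cite{FS} and \cite{AS} respectively. For standard
complex normal entries the $\lambda_k$ are an independent sample from
$\gamma$, so the speed of convergence in Wasserstein distance is known
from the theory of random matching \cite{AKT,Ledoux2,Talagrand,CP}. We
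know of no sharp Wasserstein rate for non-Gaussian entries, where the
eigenvalues are in general dependent and may have discrete
distributions.

This paper supplies such rates. In Section \ref{S:rate} we determine
$\E W_1(\mu_n,\gamma)$ up to absolute constants, for every $n\ge2$ and
assuming only \eqref{E:moments}; this contains
\cite[Theorem 1]{Meckes}. In Section \ref{S:exact} we assume in
addition that the fourth moments are bounded, and show that
$nW_2(\mu_n,\gamma)^2/(\log n)^2$ converges in $L^1$ to the universal
constant $1/8$. Both results apply to circulant sign matrices.

\section{Rate of convergence}\label{S:rate}

For probability measures on $\C$, the distance $W_p(\mu,\nu)$ is the
infimum of $(\E\abs{Z-Z'}^p)^{1/p}$ over all couplings $Z\sim\mu$,
$Z'\sim\nu$. By duality, $W_1(\mu,\nu)$ is also the supremum of
$\int f\,d(\mu-\nu)$ over $1$-Lipschitz $f$. Put
\[
\sigma_n^2=\frac1n\sum_{j=0}^{n-1}\abs{X_j}^2=\int\abs z^2\,d\mu_n(z),
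\qquad
\eps_n=\sqrt{\frac{\log n}{n}}+\E\abs{\sigma_n^2-1}.
\]

\begin{thm}\label{T:W1}
There are absolute constants $c,C>0$ such that, whenever
\eqref{E:moments} holds and $n\ge2$,
\[
c\,\eps_n\le \E W_1(\mu_n,\gamma)\le C\eps_n .
\]
\end{thm}

The first term of $\eps_n$ is the rate found by Ajtai, Koml\'os, and
Tusn\'ady \cite{AKT} for independent points in a square. For the second
term, truncation at any level $t$ gives
\begin{equation}\label{E:trunc}
\E\abs{\sigma_n^2-1}\le
\frac1n\Big(\sum_j\E\abs{X_j}^41_{\abs{X_j}\le t}\Big)^{1/2}
+\frac2n\sum_j\E\abs{X_j}^21_{\abs{X_j}>t}.
\end{equation}
Taking $t$ to be a small multiple of $\sqrt n$ shows that Lindeberg's
condition implies $\eps_n\to0$, which recovers
\cite[Theorem 1]{Meckes}. If the fourth moments are bounded, then
$\eps_n$ has order $\sqrt{(\log n)/n}$. For comparison, the
corresponding rate for Ginibre matrices is $n^{-1/2}$ \cite{Jalowy}.

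\medskip

We need some notation. We write $a\lesssim b$ for $a\le Cb$, and call a
quantity \emph{negligible} if it is $O(n^{-p})$ for every $p$. Entries
and eigenvalues are regarded as vectors in $\R^2$, with basis
$e_1,e_2$. The dot product is extended bilinearly to complex vectors,
and $\widehat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$. After a rotation,
$\alpha\in[0,1]$ and each $X_j$ has covariance matrix
$\Sigma=\frac12\operatorname{diag}(1+\alpha,1-\alpha)$.

Indices are taken modulo $n$. Let $\K^+=\{k:0<k<n/2\}$, $\K^-=-\K^+$,
and $\K=\K^+\cup\K^-$. A tuple $\bk=(k_1,\dotsc,k_q)$ is
\emph{generic} if its entries lie in $\K$ and $k_a\ne\pm k_b$ for
$a\ne b$. Only $O(n^{q-1})$ tuples are not generic. For
$\xi\in(\R^2)^q$ put
\[
v_\bk(\xi)=\Var\Big(\sum_{a=1}^q\xi_a\cdot\lambda_{k_a}\Big).
\]
Write $\lambda_{\pm k}=\lambda_k^c\pm i\lambda_k^s$ in terms of cosine
and sine sums. By orthogonality, the vectors $\lambda_k^c,\lambda_k^s$
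for $k\in\K^+$ are uncorrelated with covariance $\Sigma/2$. So the
pairs $(\lambda_k,\lambda_{-k})$, $k\in\K^+$, are uncorrelated with one
another, and for $k\in\K$,
\begin{equation}\label{E:cov}
\Var(\xi\cdot\lambda_k)=\tfrac12\abs\xi^2,\qquad
\Var(\xi\cdot\lambda_k+\xi'\cdot\lambda_{-k})
\ge\tfrac14\big(e_2\cdot(\xi-\xi')\big)^2 .
\end{equation}
In particular $v_\bk(\xi)=\abs\xi^2/2$ for generic $\bk$.

The following estimates will be applied to truncations of the $X_j$.

\begin{prop}\label{T:transform}
Fix $q$ and $B\ge1$. Let $Y_0,\dotsc,Y_{n-1}$ be independent and
centered, with
\[
\abs{Y_j}\le M,\qquad \E\abs{Y_j}^2\le B,\qquad
\sum_j\E\abs{Y_j}^4\le Bn^2L^2 .
\]
Put $\lambda_k^Y=n^{-1/2}\sum_j\omega_n^{jk}Y_j$ and
$\Lambda_\bk=(\lambda^Y_{k_1},\dotsc,\lambda^Y_{k_q})\in\R^{2q}$, and
for $\zeta\in\C^{2q}$ put $\Phi_\bk(\zeta)=\E e^{\zeta\cdot\Lambda_\bk}$.
Let
\[
\kappa=\frac1n\sum_j\|\Cov Y_j-\Sigma\|,\qquad
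t_\bk=\sup_{\abs\zeta=1}\abs{\E(\zeta\cdot\Lambda_\bk)^3}.
\]
For $\zeta=\theta+i\xi$ with $\abs\theta\le B\sqrt n/M$ the following
hold, with constants depending only on $q$ and $B$.
\begin{enumerate}
\item $\abs{\Phi_\bk(\zeta)}\le\Phi_\bk(\theta)
\exp\big(-cv_\bk(\xi)+C\kappa\abs\xi^2+CL^2\abs\xi^4\big)$.
\item If $\abs\zeta\le c\sqrt n$, then
\[
\Phi_\bk(\zeta)=\exp\Big(\tfrac12\E(\zeta\cdot\Lambda_\bk)^2
+O\big(t_\bk\abs\zeta^3+L^2\abs\zeta^4\big)\Big).
\]
For generic $\bk$, the first term in the exponent is
$\frac14\zeta\cdot\zeta+O(\kappa\abs\zeta^2)$.
\item $t_\bk\lesssim L$, and the average of $t_\bk$ over all $n^q$
tuples is $O(L/\sqrt n)$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $\Lambda_\bk=\sum_jV_j$ with
$V_j=n^{-1/2}(\omega_n^{jk_a}Y_j)_{a\le q}$, so that
$\abs{\theta\cdot V_j}\lesssim1$. The covariance of $\Lambda_\bk$ is
within $O(\kappa)$ of that of $(\lambda_{k_a})_{a\le q}$. If $V_j'$ is
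an independent copy of $V_j$, then
\begin{align*}
1-\frac{\abs{\E e^{\zeta\cdot V_j}}^2}{(\E e^{\theta\cdot V_j})^2}
&=\frac{\E\big[e^{\theta\cdot(V_j+V_j')}
\big(1-\cos(\xi\cdot(V_j-V_j'))\big)\big]}{(\E e^{\theta\cdot V_j})^2}\\
&\ge c\Var(\xi\cdot V_j)-C\abs\xi^4\E\abs{V_j}^4 .
\end{align*}
Multiplying the resulting bounds over $j$ proves (1).

The real part of $w_j=\zeta\cdot V_j$ is bounded, so $\E e^{w_j}-1$ is
$O(\E\abs{w_j}^2)=O(\abs\zeta^2/n)$, and also equals
$\frac12\E w_j^2+\frac16\E w_j^3+O(\E\abs{w_j}^4)$. Taking logarithms,
using $(\E\abs{w_j}^2)^2\le\E\abs{w_j}^4$, and summing proves (2).

Finally, $t_\bk$ is bounded by a constant times a sum of $O(1)$ terms
of the form
\[
n^{-3/2}\Big|\sum_jc_j\,\omega_n^{j(\pm k_a\pm k_b\pm k_c)}\Big|,
\qquad c_j=\E\big[Y_j^p\,\overline{Y_j}^{\,3-p}\big],
\]
and $\sum_j\abs{c_j}^2\le B\sum_j\E\abs{Y_j}^4\lesssim n^2L^2$. The
Cauchy--Schwarz inequality gives $t_\bk\lesssim L$. The linear form
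$\pm k_a\pm k_b\pm k_c$ has a nonzero coefficient of size at most $3$,
so it takes each value modulo $n$ at most $3n^{q-1}$ times. By
Parseval's identity the average of $t_\bk^2$ is therefore $O(L^2/n)$.
\end{proof}

\medskip

\begin{proof}[Proof of Theorem \ref{T:W1}]
All constants in this proof are absolute. Write $\eps=\eps_n$,
$\sigma=\sigma_n$, and $W=W_1(\mu_n,\gamma)$. Since $\E\sigma^2=1$, we
have $\E\abs{\sigma^2-1}=2\E(1-\sigma^2)_+$, $\eps\le3$, and
$\E W\le\E\sigma+1\le2$.

Suppose first that $\eps\ge\eps_0$, where $\eps_0$ is any fixed
positive constant. It is enough to show $\E W\gtrsim1$. Either $n$ is
bounded, and this holds because $\mu_n$ has at most $n$ atoms, or
$\E(1-\sigma^2)_+\ge\eps_0/4$. In the latter case the test function
$\min(\abs z^2,t^2)$ gives $2tW\ge(1-\sigma^2)_+-e^{-t^2}$, and we take
$t$ to be a large constant. We may therefore assume that
$\eps\le\eps_0$ with $\eps_0$ as small as we please; in particular $n$
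is large.

\medskip

\emph{Step 1: large entries.} We begin with the following moment
estimate, which is of a standard type:
\begin{equation}\label{E:tails}
\sum_j\E\min\Big\{\frac{\abs{X_j}^4}{(n\eps)^2},
\frac{\abs{X_j}^2}{n\eps}\Big\}\lesssim1 .
\end{equation}
Let $S_j=\abs{X_j}^2-1$. By symmetrization and Khintchine's inequality,
$\E(\sum S_j^2)^{1/2}\le b/4$ with $b=Cn\eps$, so
$\Prob[\sum S_j^2\le b^2]\ge3/4$. With $U_j=\min(S_j^2/b^2,1)$ this
gives
\[
\frac3{4e}\le\E e^{-\sum U_j}\le e^{-(1-1/e)\sum\E U_j}.
\]
Considering the events on which exactly one $\abs{S_j}$ exceeds $b$
gives
\[
\frac34\sum_j\E\abs{S_j}1_{\abs{S_j}>b}\le\E\max_j\abs{S_j}\le\frac b4 .
\]
Hence $\sum\E\min(S_j^2/b^2,\abs{S_j}/b)\lesssim1$. Since
$\abs{X_j}^2\le\abs{S_j}+1$ and $n\eps^2\ge1$, \eqref{E:tails} follows.

Let $M^2=An\eps$ with $A\ge1$, and let $J=\{j:\abs{X_j}>M\}$. By
\eqref{E:tails}, $\Prob[J\ne\emptyset]\lesssim1/A$. Also $1-\sigma^2$
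is at most $1-\frac1n\sum\abs{X_j}^21_{\abs{X_j}^2\le n\eps}$, whose
$L^2$ norm is $O(\eps)$ by \eqref{E:tails}. So we can fix an absolute
constant $A$, independent of $\eps_0$, for which
\begin{equation}\label{E:A}
\Prob[J=\emptyset]\ge\tfrac12,\qquad
\E\big[(1-\sigma^2)_+1_{J\ne\emptyset}\big]\le\eps/8 .
\end{equation}

Let $\E'$ denote expectation conditional on $J$ and $(X_j)_{j\in J}$.
The $X_j$ remain conditionally independent. Put
\[
z_j=\E'X_j,\qquad Y_j=X_j-z_j,\qquad s=\frac1n\sum_j\abs{z_j}^2,\qquad
\eps'=\eps+s+\frac{\abs{z_0}}{\sqrt n}.
\]
The numbers $\beta_j=\E\abs{X_j}^21_{\abs{X_j}>M}\le1$ have sum
$O(n\eps)$. For $j\in J$ we have $Y_j=0$. For $j\notin J$ we have
$\abs{z_j}\le2\beta_j/M$, and the conditional covariance of $Y_j$ is
$\Sigma+O(\beta_j)$. It follows that $\E\eps'\lesssim\eps$. Moreover,
by \eqref{E:tails}, Proposition \ref{T:transform} applies conditionally
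with $\abs{Y_j}\le2M$, $L=\eps$, and
$\kappa\lesssim\eps+\abs J/n\le\eps+s$. All bounded $\theta$ are
allowed, since $M\lesssim\sqrt n$.

If $s>\eps_0$, then $\E'W\le1+(2+s)^{1/2}\lesssim s$. In Steps 2 and 3
we assume $s\le\eps_0$, so that $\kappa$ is small. We have
$\lambda_k=\lambda_k^Y+b_k$, where $\frac1n\sum\abs{b_k}^2=s$ and
$\frac1n\sum b_k=z_0/\sqrt n$. Let $b_k'=b_k1_{\abs{b_k}\le1}$, and let
$\mu'$ be the empirical measure of the points $\lambda_k^Y+b_k'$. Then
\begin{equation}\label{E:shift}
W_1(\mu_n,\mu')\le s,\qquad \Big|\frac1n\sum_kb_k'\Big|\le\eps' .
\end{equation}

\medskip

\emph{Step 2: the transform of $\mu'-\gamma$.} Let
$\Theta(\zeta)=\int e^{\zeta\cdot z}\,d(\mu'-\gamma)(z)$. We claim that
for a small constant $c_1$,
\begin{equation}\label{E:Theta}
\E'\abs{\Theta(\theta+i\xi)}^2\lesssim\frac1n+(\eps')^2e^{-c\abs\xi^2}
\qquad\text{if }\abs\theta\le2,\ \abs\xi\le c_1/\eps .
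\end{equation}
Put $\zeta=\theta+i\xi$ and $u_k=e^{\zeta\cdot b_k'}$. The numbers
$u_k$, $\Phi_k(\zeta)$, and $\Phi_{(k,l)}(\zeta,\bar\zeta)$ are
bounded. Hence nongeneric indices and pairs contribute $O(1/n)$ to the
first and second moments of $\Theta(\zeta)$.

If $\abs\xi\ge\eps^{-1/10}$, then by Proposition \ref{T:transform}(1)
all generic terms are $O(e^{-c\abs\xi^2})$, as is the transform
$e^{\zeta\cdot\zeta/4}$ of $\gamma$. In this range
$e^{-c\abs\xi^2/2}\lesssim\eps^2$, so \eqref{E:Theta} holds.

If $\abs\xi\le\eps^{-1/10}$, the cubic and quartic error terms in
Proposition \ref{T:transform}(2) are bounded. Thus for $k\in\K$,
\[
\big|\Phi_k(\zeta)-e^{\zeta\cdot\zeta/4}\big|
\lesssim(\kappa+\eps)e^{-c\abs\xi^2}.
\]
Since $u_k=1+\zeta\cdot b_k'+O(\abs\zeta^2\abs{b_k'}^2)$, it follows
from \eqref{E:shift} that
$\abs{\E'\Theta(\zeta)}\lesssim1/n+\eps'e^{-c\abs\xi^2}$. To estimate
the variance, put
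\[
d_k=u_k\Phi_k(\zeta),\qquad
C_{kl}=\E'\big[(\zeta\cdot\lambda_k^Y)\overline{(\zeta\cdot\lambda_l^Y)}\big].
\]
For $k\in\K$ we have $\abs{d_k}\lesssim e^{-c\abs\xi^2}$, and for
generic $(k,l)$ we have $\abs{C_{kl}}\lesssim\kappa\abs\zeta^2$.
Applying Proposition \ref{T:transform}(2) to $k$, $l$, and $(k,l)$, we
find for generic pairs that
\begin{align*}
u_k\overline{u_l}\,\Phi_{(k,l)}(\zeta,\bar\zeta)-d_k\overline{d_l}
&=d_k\overline{d_l}\Big(e^{C_{kl}
+O(t_{(k,l)}\abs\zeta^3+\eps^2\abs\zeta^4)}-1\Big)\\
&=d_k\overline{d_l}\,C_{kl}
+O\big((\kappa^2+t_{(k,l)}+\eps^2)e^{-c\abs\xi^2}\big).
\end{align*}
The average of $t_{(k,l)}$ is $O(\eps/\sqrt n)=O(\eps^2)$, so the error
term is acceptable. Up to $O(1/n)$, the average of the main term is
\[
\E'\Big|\frac1n\sum_{k\in\K}d_k\,\zeta\cdot\lambda_k^Y\Big|^2
\lesssim\frac{\abs\zeta^2}{n^2}\sum_{k\in\K}\abs{d_k}^2\lesssim\frac1n,
\]
because $(\lambda_k^Y)_k$ is an orthogonal image of $(Y_j)_j$, whose
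covariance has norm at most $2$. This proves \eqref{E:Theta}.

\medskip

\emph{Step 3: the upper bound.} Fix a radial Schwartz function $\psi$
such that $\widehat\psi=1$ for $\abs\xi\le1/2$ and $\widehat\psi=0$ for
$\abs\xi\ge1$. Let $T=c_1/(2\eps)$, $\psi_T=T^2\psi(T\cdot)$,
$\nu=\mu'-\gamma$, and $w=(1-\Delta)^{-1}(\psi_T*\nu)$, which is a
Schwartz function. If $f$ is $1$-Lipschitz and $f(0)=0$, then
$\abs{f-f*\psi_T}\lesssim1/T$ and
\[
\int f*\psi_T\,d\nu=\int(fw+\nabla f\cdot\nabla w)\,dy
\lesssim\big\|(1+\abs y)^3(\abs w+\abs{\nabla w})\big\|_{L^2}.
\]
By Plancherel's theorem,
\[
W_1(\mu',\gamma)\lesssim\frac1T+\bigg(\sum_{\abs\beta\le3}
\int_{\abs\xi\le T}\frac{\abs{\partial^\beta\widehat\nu(\xi)}^2}
{1+\abs\xi^2}\,d\xi\bigg)^{1/2}.
\]
Cauchy's formula on polydiscs of radius $1$ shows that
$\E'\abs{\partial^\beta\widehat\nu(\xi)}^2$ obeys a bound of the form
\eqref{E:Theta}. With \eqref{E:shift} this gives
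$\E'W\lesssim\sqrt{(\log n)/n}+\eps'$. Taking expectations,
$\E W\lesssim\eps$.

\medskip

\emph{Step 4: the lower bound when $\E\abs{\sigma^2-1}\ge\eps/2$.} By
\eqref{E:A} it suffices, here and in Step 5, to prove
$\E'W\gtrsim\eps$ on the event $J=\emptyset$. On that event
$\abs{b_k}\le n^{-1/2}\sum\abs{z_j}\lesssim\sqrt\eps$ and
$s\lesssim\eps/M^2$. So Step 2 applies, $\mu'=\mu_n$, and
$\eps'\lesssim\eps$. Consider the even entire function
\[
f(t)=\frac12\int\big(\cos(te_1\cdot z)+\cos(te_2\cdot z)\big)
\,d(\mu_n-\gamma)(z)=-\frac{\sigma^2-1}4t^2+\dotsb .
\]
By \eqref{E:Theta}, $\E'\abs{f(t)}\lesssim\eps$ for complex $t$ with
$\abs t=1$. Cauchy's estimates then give
$\E'\abs{f(t)+\frac14(\sigma^2-1)t^2}\lesssim t^4\eps$ for
$0<t\le1/2$. For such $t$ we also have $\abs{f(t)}\le tW$. By
\eqref{E:A}, $\E'\abs{\sigma^2-1}\ge\eps/4-\eps/8$. Therefore
$\E'W\ge t\eps/32-Ct^3\eps$, and we choose $t$ to be a small constant.

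\medskip

\emph{Step 5: the lower bound when $\eps\le2\sqrt{(\log n)/n}$.} Let
\[
\chi(\xi)=\widehat\psi(n^{-1/5}\xi)-\widehat\psi(n^{-1/10}\xi),\qquad
\widehat G(\xi)=\frac{i\xi\chi(\xi)}{\abs\xi^2},\qquad
U=G*(\mu_n-\gamma).
\]
Integrating along the segments of an optimal coupling writes
$\mu_n-\gamma$ as the divergence of a vector measure of total variation
at most $W$. Since $\chi$ is the Fourier transform of a function with
$L^1$ norm $O(1)$, the field $U$ is obtained by applying the
multipliers $\xi_a\xi_b/\abs\xi^2$ to a smooth field with $L^1$ norm
$O(W)$. These multipliers have weak type $(1,1)$
\cite[Chapter II]{Stein}, so the set $\{\abs U>t\}$ has area $O(W/t)$.
Hence for every $t>0$,
\begin{equation}\label{E:weak}
\int\abs U^2\le CtW+t^{-2}\int\abs U^4 .
\end{equation}

For $q\le4$ and $\abs\xi\lesssim n^{1/5}$, Proposition
\ref{T:transform}(1) gives
\begin{equation}\label{E:decay}
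\Big|\E'\exp\Big(i\sum_a\xi_a\cdot\lambda_{k_a}\Big)\Big|
\lesssim e^{-cv_\bk(\xi)}.
\end{equation}
Suppose $n^{1/10}\le\abs\xi\le n^{1/5}/2$ and
$\abs{e_2\cdot\xi}\ge\abs\xi/2$. By \eqref{E:cov} and \eqref{E:decay},
all off-diagonal terms of
$\E'\abs{\sum_{k\in\K}e^{-i\xi\cdot\lambda_k}}^2$ are negligible,
including those with $l=-k$. Thus
$\E'\abs{\widehat\mu_n(\xi)-\widehat\gamma(\xi)}^2\gtrsim1/n$, and
Plancherel's theorem yields $\E'\int\abs U^2\gtrsim(\log n)/n$.

Next we show that $\E'\int\abs U^4\lesssim(\log n)^2/n^2$. We have
$\|\widehat G\|_2^2\lesssim\log n$ and
$\|G\|_4\lesssim\|\widehat G\|_{4/3}\lesssim n^{1/10}$. So $\gamma$ and
the at most two atoms indexed outside $\K$ can be ignored, and by
Minkowski's inequality we may treat $\K^+$ and $\K^-$ separately. For
either half, the fourth moment is at most a constant times
\[
n^{-4}\sum_{k_1,\dotsc,k_4}\int_{\xi_1+\dotsb+\xi_4=0}
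\prod_{a=1}^4\abs{\widehat G(\xi_a)}\,
\exp\Big(-c\sum_I\Big|\sum_{a\in I}\xi_a\Big|^2\Big),
\]
where $I$ runs over the blocks of equal indices. Tuples with a block of
size one are negligible. Tuples with two blocks of size two contribute
$O(n^{-2}\|\widehat G\|_2^4)$ in total: fix the sum of the frequencies
in one block, and apply the Cauchy--Schwarz inequality within each
block. Constant tuples contribute
$O(n^{-3}\|\widehat G\|_{4/3}^4)=O(n^{-13/5})$ by Young's inequality.
This proves the fourth moment bound.

Taking $t$ to be a large multiple of $\sqrt{(\log n)/n}$ in
\eqref{E:weak} now gives $\E'W\gtrsim\sqrt{(\log n)/n}$.
\end{proof}

\medskip

Steps 3 and 5 adapt the Fourier approach to matching of Bobkov and
Ledoux \cite{BL}. Obtaining a lower bound from the second and fourth
moments of a gradient field goes back to Ambrosio, Stra, and Trevisan
\cite{AST}. For i.i.d.\ entries, Theorem \ref{T:W1} identifies exactly
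when the matching rate is attained.

\begin{cor}\label{T:iid}
Let the $X_j$ be i.i.d., centered, and of variance one.
\begin{enumerate}
\item $\E W_1(\mu_n,\gamma)$ has order $\sqrt{(\log n)/n}$ if and only
if $\E\abs{X_0}^41_{\abs{X_0}\le t}=O(\log t)$ as $t\to\infty$.
\item If $\Prob[\abs{X_0}>t]$ has order $t^{-p}$ with $2<p<4$, then
$\E W_1(\mu_n,\gamma)$ has order $n^{2/p-1}$.
\end{enumerate}
\end{cor}

\begin{proof}
The moment condition in (1) implies, by dyadic summation, that
$\E\abs{X_0}^21_{\abs{X_0}>t}=O(t^{-2}\log t)$. Sufficiency follows
from \eqref{E:trunc} with $t^4=n\log n$. Conversely, \eqref{E:tails}
gives $\E\abs{X_0}^41_{\abs{X_0}\le n^{1/4}}\lesssim n\eps_n^2$ for
large $n$. For (2), use \eqref{E:trunc} with $t=n^{1/p}$ for the upper
bound. The lower bound follows from
$n\Prob[\abs{X_0}^2>n\eps_n]\lesssim1$, which is also a consequence of
\eqref{E:tails}.
\end{proof}

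\section{Exact asymptotics of the quadratic distance}\label{S:exact}

The distance $W_2$ is sensitive to the sparse outer part of the
spectrum, out to radius $\sqrt{\log n}$. Nevertheless, under a fourth
moment bound its leading term does not depend on the distributions of
the entries, or on $\alpha$.

\begin{thm}\label{T:W2}
Suppose that \eqref{E:moments} holds and
$\sup_j\E\abs{X_j}^4<\infty$. Then
\[
\lim_{n\to\infty}\E\abs{\frac{n}{(\log n)^2}W_2(\mu_n,\gamma)^2-\frac18}=0 .
\]
\end{thm}

Since $W_2\ge W_1$, Corollary \ref{T:iid}(2) shows that the fourth
moment cannot be replaced by a moment of lower order. For independent
Gaussian points, the order $(\log n)^2/n$ is due to Ledoux
\cite{Ledoux2} and Talagrand \cite{Talagrand}. Caglioti and Pieroni
\cite[Theorem 4.1]{CP} found the limit of the expectation; their
constant $1/4$ becomes $1/8$ in our normalization. Their theorem covers
standard complex normal entries, and is not used below.

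\medskip

We assume the hypotheses of Theorem \ref{T:W2} and take $n$ large.
Constants may now depend on $\alpha$ and on the fourth moment bound.
Put
\[
\tau=\frac{(\log n)^{3/2}}n,\qquad R=(\log n)^{2/3},\qquad
D=\{x\in\R^2:\abs x\le R\},\qquad N=\abs\K .
\]
Let $Y_j$ be $X_j1_{\abs{X_j}^2\le1/\tau}$ minus its mean. Then
$\E\abs{X_j-Y_j}^2$ and $\|\Cov Y_j-\Sigma\|$ are $O(\tau)$.
Proposition \ref{T:transform} applies with $M=2\tau^{-1/2}$,
$L=n^{-1/2}$, and $\kappa\lesssim\tau$, for all
$\abs\theta\lesssim R$. Let $G_k$ be independent samples from $\gamma$,
independent of the $X_j$, and define
\[
Z_k=\lambda_k^Y+\sqrt\tau\,G_k,\qquad
\mu=\frac1N\sum_{k\in\K}\delta_{Z_k},\qquad \nu=1_D(\mu-\gamma).
\]
Redistributing the at most two atoms indexed outside $\K$ has expected
quadratic cost $O(1/n)$, so Parseval's identity gives
\begin{equation}\label{E:reduction}
\E W_2(\mu_n,\mu)^2\lesssim\tau .
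\end{equation}
Truncating and adding a small Gaussian, in order to compare densities
far into the tails, is a device used for periodograms by Davis and
Mikosch \cite{DM}. We need the following quantitative form.

\begin{prop}\label{T:local}
Fix $q$. The following hold uniformly over indices in $\K$.
\begin{enumerate}
\item $\Prob[Z_k\notin D]$ is negligible.
\item For generic $\bk$, the density $p_\bk$ of
$(Z_{k_1},\dotsc,Z_{k_q})$ satisfies
\[
\abs{\frac{p_\bk(x)}{g(x_1)\dotsm g(x_q)}-1}
\lesssim(\tau+t_\bk)(1+\abs x)^4=o(1)\qquad\text{on }D^q .
\]
\item For every bounded measurable $h$,
\[
\E\Big|\int h\,d\nu\Big|^2\lesssim\frac1n\int_D\abs h^2\,d\gamma
+\tau\Big(\int_D\abs h(1+\abs x)^4\,d\gamma\Big)^2 .
\]
\item For all $\bk\in\K^q$ and $\abs\xi\le c\sqrt n$,
\[
\Big|\E\exp\Big(i\sum_a\xi_a\cdot Z_{k_a}\Big)\Big|\le e^{-cv_\bk(\xi)} .
\]
\end{enumerate}
\end{prop}

\begin{proof}
For generic $\bk$, the Laplace transform of $(Z_{k_a})_{a\le q}$ is
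$\Psi(\zeta)=\Phi_\bk(\zeta)e^{\tau\zeta\cdot\zeta/4}$. If
$\zeta=\theta+i\xi$ with $\abs\theta\lesssim R$ and
$\abs\xi\le n^{1/10}$, then Proposition \ref{T:transform} gives
\begin{equation}\label{E:Psi}
\Psi(\zeta)=e^{\zeta\cdot\zeta/4}
\big(1+O((\tau+t_\bk)(1+\abs\zeta)^4)\big).
\end{equation}
In particular $\Psi(\theta)\lesssim e^{\abs\theta^2/4}$. Markov's
inequality in the four coordinate directions gives
$\Prob[Z_k\notin D]\lesssim e^{-R^2/2}$, which proves (1).

For (2), use Fourier inversion with $\zeta=2x+i\xi$:
\[
p_\bk(x)=(2\pi)^{-2q}\int_{\R^{2q}}\Psi(\zeta)e^{-\zeta\cdot x}\,d\xi,
\qquad
e^{\zeta\cdot\zeta/4-\zeta\cdot x}=e^{-\abs x^2-\abs\xi^2/4}.
\]
By \eqref{E:Psi}, the range $\abs\xi\le n^{1/10}$ gives the Gaussian
density with the stated error. For $n^{1/10}\le\abs\xi\le c\sqrt n$ the
integrand is $O(e^{-\abs x^2-c\abs\xi^2})$ by Proposition
\ref{T:transform}(1). For larger $\xi$ it is
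$O(e^{-\abs x^2-\tau\abs\xi^2/4})$. Since $n\tau=(\log n)^{3/2}$, both
ranges contribute a negligible multiple of $e^{-\abs x^2}$.

For (3) we may assume that $h$ is real and vanishes off $D$. Put
$\bar h=\int h\,d\gamma$. For generic $(k,l)$, part (2) gives
\[
\abs{\E(h(Z_k)-\bar h)(h(Z_l)-\bar h)}
\lesssim(\tau+t_{(k,l)})\Big(\int\abs h(1+\abs x)^4\,d\gamma\Big)^2,
\]
and the average of $t_{(k,l)}$ is $O(1/n)$. For the $2N$ pairs with
$l=\pm k$, the left side is $O(\int h^2\,d\gamma)$ by the
Cauchy--Schwarz inequality.

For (4), note that $Y_j$ takes values in the range of $\Sigma$. On that
subspace its covariance is at least $\Sigma/2$ for large $n$, and its
fourth moment is bounded. Taylor's formula therefore gives
$\abs{\E e^{iu\cdot Y_j}}\le e^{-c\,u\cdot\Sigma u}$ for
$\abs u\le c$. Finally,
$\sum_a\xi_a\cdot\lambda_{k_a}^Y=\sum_ju_j\cdot Y_j$, where
$\abs{u_j}\lesssim\abs\xi/\sqrt n$ and
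$\sum_ju_j\cdot\Sigma u_j=v_\bk(\xi)$.
\end{proof}

\medskip

We shall construct a smooth perturbation $\rho$ of $\gamma$ whose
distance from $\gamma$ can be computed, and then show that $\rho$ is
much closer to $\mu$. This follows the linearization proposed in
\cite{CLPS} and justified for independent samples in \cite{AST}. The
use of a uniform bound on the Hessian of the potential comes from
Ambrosio and Glaudo \cite{AG}. In place of independence we use
Proposition \ref{T:local}(4), which is effective because our potential
contains only high frequencies. We also use Peyre's inequality
\cite[Theorem 1]{Peyre}: for probability measures $\rho,\rho'$ on
$\R^2$,
\begin{equation}\label{E:Peyre}
W_2(\rho,\rho')\le2\sup\Big\{\Big|\int f\,d(\rho'-\rho)\Big|:
f\in C^1,\ \int\abs{\nabla f}^2\,d\rho\le1\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:W2}]
Fix $0<\eta<1/10$. Constants and $o(1)$ terms may depend on $\eta$,
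except that a constant multiplying an explicit factor $\eta$ or
$\sqrt\eta$ does not.

\medskip

\emph{Step 1: the potential.} Let $\chi:\R\to[0,1]$ be smooth, equal to
$0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
$T(y)=(n^{1-\eta}g(y))^{1/2}$ and
\begin{gather*}
m(y,\xi)=\chi\Big(\frac{\abs\xi}{n^\eta}\Big)\,
\chi\Big(\frac{T(y)}{\abs\xi}\Big)\,
\chi\Big(\frac{\abs{e_2\cdot\xi}}{\eta\abs\xi}\Big),\\
\varphi_x(y)=\frac1{(2\pi)^2g(y)}\int\frac{m(y,\xi)}{\abs\xi^2}
e^{i\xi\cdot(y-x)}\,d\xi,\qquad
\varphi=\frac1N\sum_{k\in\K}\varphi_{Z_k}.
\end{gather*}
The last factor of $m$ serves to separate $Z_k$ from $Z_{-k}$. The
functions $\varphi_x$ are real, smooth, and supported in
$\Omega=\{g\ge n^{-1+3\eta}\}$, where $\abs y^2\le\log n$.

Each differentiation of $m/g$ in $y$ costs a factor $O(\sqrt{\log n})$,
and each differentiation in $\xi$ gains a factor $O(1/\abs\xi)$. Thus
\begin{equation}\label{E:symbol}
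\begin{gathered}
g(y)\partial^\beta\varphi_x(y)=\frac1{(2\pi)^2}
\int m_\beta(y,\xi)e^{i\xi\cdot(y-x)}\,d\xi,\\
m_\beta=\frac{(i\xi)^\beta m}{\abs\xi^2}
+O\big(\sqrt{\log n}\,\abs\xi^{\abs\beta-3}\big),
\end{gathered}
\end{equation}
where $m_\beta$ vanishes off the support of $m$ and
$\vert\partial_\xi^{\beta'}m_\beta\vert\lesssim
\abs\xi^{\abs\beta-2-\abs{\beta'}}$. A dyadic partition in $\xi$ and
integration by parts give, for every $p$,
\begin{equation}\label{E:kernel}
g(y)\abs{\partial^\beta\varphi_x(y)}\lesssim
\sum_SS^{\abs\beta}(1+S\abs{x-y})^{-p},
\end{equation}
where $S$ runs over the powers of $2$ in $[n^\eta/2,2T(y)]$. Hence the
region $\abs{x-y}\ge n^{-\eta/2}$ makes a negligible contribution to
all integrals of these kernels below. Outside that region,
$g(x)=(1+o(1))g(y)$ uniformly for $y\in\Omega$.

\medskip

\emph{Step 2: the derivatives of $\varphi$ are small.} Let $\G$ be the
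event that all $Z_k$ lie in $D$ and that all first and second
derivatives of $\varphi$ are bounded by $n^{-\eta/4}$. We show that
$\Prob[\G^c]$ is negligible.

Fix $y\in\Omega$ and $1\le\abs\beta\le2$, and put
$h(x)=\partial^\beta\varphi_x(y)$. By \eqref{E:kernel},
\eqref{E:symbol}, and Plancherel's theorem, both $\sup\abs h$ and
$\int h^2\,d\gamma$ are $O(T(y)^2/g(y))=O(n^{1-\eta})$. For even $q$,
expand $\E(\sum_{k\in\K^+}h(Z_k))^q$. The function $h$ is a
superposition, with polynomially bounded weights, of frequencies
$n^\eta\le\abs\xi\le n^{(1-\eta)/2}$. So by \eqref{E:cov} and
Proposition \ref{T:local}(4), a term in which some index occurs exactly
once is negligible. Any other term has $d\le q/2$ distinct indices.
Keep two factors for each index and bound the rest by $\sup\abs h$. By
Proposition \ref{T:local}(1) and (2), the term is
$O(n^{(1-\eta)(q-d)})$. The same holds for $\K^-$, so
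\[
\E\abs{\partial^\beta\varphi(y)}^q\lesssim
n^{-q}\sum_{d\le q/2}n^{d+(1-\eta)(q-d)}\lesssim n^{-\eta q/2}.
\]
The derivatives of $\varphi$ up to order three are deterministically
bounded by a fixed power of $n$. Markov's inequality with arbitrarily
large $q$, applied on a net in $\Omega$ of polynomial size, together
with Proposition \ref{T:local}(1), proves the claim.

\medskip

\emph{Step 3: the energy.} Let $Q=\int\abs{\nabla\varphi}^2\,d\gamma$.
We show that
\begin{equation}\label{E:energy}
\Big\|\frac{nQ}{(\log n)^2}-\frac18\Big\|_{L^2(\Prob)}\le C\eta+o(1).
\end{equation}
Write
\[
Q=\frac1{N^2}\sum_{k,l\in\K}H(Z_k,Z_l),\qquad
H(x,x')=\int\nabla\varphi_x\cdot\nabla\varphi_{x'}\,d\gamma .
\]
By \eqref{E:kernel}, $H(x,x')$ is negligible if
$\abs{x-x'}>2n^{-\eta/2}$, and
\begin{equation}\label{E:H}
\begin{gathered}
H(x,x')^2\le H(x,x)H(x',x'),\\
H(x,x)\lesssim(\log n)^2\min\{1/g(x),n^{1-3\eta}\}.
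\end{gathered}
\end{equation}
For $\abs y^2\le\log n$, integration in polar coordinates gives
\[
\int\frac{m(y,\xi)^2}{\abs\xi^2}\,d\xi
=\pi\big(\log n-\abs y^2\big)+O(\eta\log n).
\]
Hence by \eqref{E:symbol} and Plancherel's theorem in $x$,
\begin{align*}
\int_DH(x,x)\,d\gamma(x)
&=\frac{1+o(1)}{4\pi}\int_{\abs y^2\le\log n}
\big(\log n-\abs y^2+O(\eta\log n)\big)\,dy\\
&=\Big(\frac18+O(\eta)+o(1)\Big)(\log n)^2 .
\end{align*}
By \eqref{E:H} and Proposition \ref{T:local}(1) and (3), the average
$\frac1N\sum_kH(Z_k,Z_k)$ differs from this integral by $o(1)$ in
$L^2$. It remains to prove that
\begin{equation}\label{E:offdiag}
\sum_{k\ne l,\ k'\ne l'}\E\big[H(Z_k,Z_l)H(Z_{k'},Z_{l'})\big]=o(n^2).
\end{equation}

We have
$H(x,x')=\iint A(\xi,\xi')e^{-i\xi\cdot x-i\xi'\cdot x'}\,d\xi\,d\xi'$,
where
\[
A(\xi,\xi')=\frac1{(2\pi)^4}\sum_{\abs\beta=1}
\int\frac{m_\beta(y,\xi)m_\beta(y,\xi')}{g(y)}e^{i(\xi+\xi')\cdot y}\,dy .
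\]
This function is polynomially bounded. Integration by parts in $y$
shows that it is negligible unless $\abs{\xi+\xi'}\le n^{\eta/2}$. On
its support $\abs{e_2\cdot\xi}\ge\eta n^\eta$, so in the remaining
region $\abs{e_2\cdot(\xi-\xi')}\ge\eta n^\eta$.

Sort the four indices of a term in \eqref{E:offdiag} into classes,
identifying each index with its negative. By \eqref{E:cov} and
Proposition \ref{T:local}(4), the term is negligible if some class
contains just one of the four. It is also negligible if some class
contains just the first two indices $k$ and $l$, since then $l=-k$ and
the second estimate in \eqref{E:cov} applies. Two cases remain.

There are $O(n)$ terms with all four indices in one class. By
\eqref{E:H}, each is at most
$\max_k\E H(Z_k,Z_k)^2\lesssim n^{1-3\eta}(\log n)^4$ in absolute value.

There are $O(n^2)$ terms with two classes in which both $(k,l)$ and
$(k',l')$ are generic. By the Cauchy--Schwarz inequality and
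Proposition \ref{T:local}(1) and (2), each is bounded, up to a
negligible error, by a constant times
\[
\iint_{D^2}H^2\,d\gamma\,d\gamma\lesssim R^2n^{-\eta}(\log n)^4=o(1).
\]
This proves \eqref{E:offdiag}, and hence \eqref{E:energy}.

\medskip

\emph{Step 4: the perturbed measure.} Define
\[
\rho=g-\dv(g\nabla\varphi)=g\,(1-\Delta\varphi+2y\cdot\nabla\varphi).
\]
On $\G$ this is a probability density, and $\rho=(1+o(1))g$ uniformly.
The densities $\rho_t=(1-t)g+t\rho$ solve the continuity equation with
the smooth, compactly supported velocity $g\nabla\varphi/\rho_t$. Its
flow couples $\gamma$ with $\rho$, so
\[
W_2(\rho,\gamma)^2\le\int_0^1\!\!\int
\frac{g^2\abs{\nabla\varphi}^2}{\rho_t}\,dy\,dt=(1+o(1))Q .
\]
Conversely, Taylor's formula along an optimal coupling gives
\[
Q=\int\varphi\,d(\rho-\gamma)\le
\sqrt Q\,W_2(\rho,\gamma)+n^{-\eta/4}W_2(\rho,\gamma)^2 .
\]
Therefore, with a deterministic $o(1)$ bound,
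\begin{equation}\label{E:rho}
W_2(\rho,\gamma)=(1+o(1))\sqrt Q\qquad\text{on }\G .
\end{equation}

\medskip

\emph{Step 5: the remainder.} We show that
\begin{equation}\label{E:remainder}
\E\big[W_2(\mu,\rho)^21_\G\big]\le(C\eta+o(1))\frac{(\log n)^2}n .
\end{equation}
Let $b$ be a smooth radial probability density supported in the unit
disc. For $s>0$ put
\[
b_s(u)=s^{-2}b(u/s),\qquad
F_s(u)=\frac u{2\pi\abs u^2}\int_{\abs w>\abs u}b_s(w)\,dw .
\]
Then $F_s$ is supported in $\{\abs u\le s\}$, and
\[
\dv F_s=\delta_0-b_s,\qquad
\widehat F_s(\xi)=-\frac{i\xi}{\abs\xi^2}\big(1-\widehat b(s\xi)\big).
\]
Let $r_0=1/R$ and $r(x)=\min\{r_0,(ng(x))^{-1/2}\}$. If $x\in D$ and
$\abs{x-y}\le r_0$, then $g(x)/g(y)$ and $r(x)/r(y)$ lie between
positive absolute constants. Spread each atom of $\mu$ at the scale
$r$, by setting $\widetilde\mu(y)=\int b_{r(x)}(y-x)\,d\mu(x)$. By
Proposition \ref{T:local}(2),
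\begin{equation}\label{E:spread}
\E\big[W_2(\mu,\widetilde\mu)^21_\G\big]
\lesssim\int_Dr^2\,d\gamma\lesssim\frac{R^2}n .
\end{equation}

On $\G$ we have $\mu=\nu+1_D\gamma$, and consequently
\[
\widetilde\mu-\rho=\dv(U_1+U_2)+U_3,
\]
where
\begin{align*}
U_1(y)&=\int h_y\,d\nu,\qquad
h_y(x)=(F_{r_0}-F_{r(x)})(y-x)+g(y)\nabla\varphi_x(y),\\
U_2(y)&=\int_D\big(g(y)\nabla\varphi_x(y)-F_{r(x)}(y-x)\big)\,d\gamma(x),\\
U_3&=b_{r_0}*\nu-g1_{D^c}.
\end{align*}
Integration by parts gives
$\int\abs y^2f^2\,d\gamma=\int(f^2+f\,y\cdot\nabla f)\,d\gamma$.
Together with the Gaussian Poincar\'e inequality, this shows that
\[
\int(1+\abs y^2)f^2\,d\gamma\lesssim\int\abs{\nabla f}^2\,d\gamma
\qquad\text{whenever }\int f\,d\gamma=0 .
\]
Since $\rho\ge g/2$ on $\G$, it follows from \eqref{E:Peyre} that on
this event
\begin{equation}\label{E:three}
W_2(\widetilde\mu,\rho)^2\le C\int\Big(\abs{U_1}^2+\abs{U_2}^2
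+\frac{U_3^2}{1+\abs y^2}\Big)\frac{dy}{g(y)},
\end{equation}
with an absolute constant $C$. We estimate the three terms in turn.

The function $h_y$ vanishes if $\abs y^2>2\log n$. For the other $y$ we
claim that
\begin{equation}\label{E:hy}
\int_D\abs{h_y(x)}\,dx\lesssim1,\qquad
\int_D\abs{h_y(x)}^2\,dx\le C\eta\log n .
\end{equation}
The first bound follows from \eqref{E:kernel} and
$\abs{F_s(u)}\le1/\abs u$. For the second, note that if $s$ and $s'$
are comparable, then $F_s-F_{s'}$ is $O(1/s)$ and is supported in a
disc of radius $O(s)$. So we may replace $r(x)$ by $r(y)$ at a cost of
$O(1)$ in $L^2$. By \eqref{E:symbol} and Plancherel's theorem, it then
suffices to bound
\[
\int\big|\widehat b(r(y)\xi)-\widehat b(r_0\xi)-m(y,\xi)\big|^2
\frac{d\xi}{\abs\xi^2}.
\]
At a further cost of $O(1)$ in norm, replace
$\widehat b(r(y)\xi)-\widehat b(r_0\xi)$ by the indicator of the
possibly empty annulus $R<\abs\xi\le n^{\eta/2}T(y)$. This annulus
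contains the support of $m(y,\cdot)$. On it, $m=1$ unless
\[
\abs\xi\le2n^\eta,\qquad\text{or}\qquad\abs\xi\ge T(y)/2,
\qquad\text{or}\qquad\abs{e_2\cdot\xi}\le2\eta\abs\xi .
\]
Each of these three parts of the annulus has measure $O(\eta\log n)$
with respect to $d\xi/\abs\xi^2$, which proves \eqref{E:hy}.
Proposition \ref{T:local}(3) now gives
\begin{align*}
\E\int\frac{\abs{U_1}^2}g\,dy
&\le\int_{\abs y^2\le2\log n}\Big(\frac{C\eta\log n}n
+O\big(\tau g(y)(1+\abs y)^8\big)\Big)dy\\
&\le(C\eta+o(1))\frac{(\log n)^2}n .
\end{align*}

The part of $U_2$ involving $\varphi_x$ is supported in $\Omega$. It is
negligible, because $\gamma(D^c)$ is negligible and so is
$\widehat\gamma(\xi)$ for $\abs\xi\ge n^\eta$. The other part is
$O(r(y)g(y))$ and vanishes for $\abs y>R+1$. Hence
$\int\abs{U_2}^2/g\lesssim R^2/n$.

Finally, $b_{r_0}*\nu$ vanishes for $\abs y>R+1$, and by Proposition
\ref{T:local}(3),
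\[
\E\big[(b_{r_0}*\nu)(y)^2\big]\lesssim
\frac{R^2g(y)}n+\tau g(y)^2(1+\abs y)^8 .
\]
The term $g1_{D^c}$ contributes a negligible amount. So the last term
in \eqref{E:three} has expectation $O(n^{-1}R^2\log R+\tau)$, which is
$o((\log n)^2/n)$. Combining these estimates with \eqref{E:spread}
proves \eqref{E:remainder}.

\medskip

\emph{Step 6: conclusion.} Since $W_2(\mu_n,\gamma)\le\sigma_n+1$ and
$\E\sigma_n^4\lesssim1$, Step 2 shows that
$\E[W_2(\mu_n,\gamma)^21_{\G^c}]$ is negligible. On $\G$ we use the
triangle inequality with \eqref{E:reduction}, \eqref{E:remainder},
\eqref{E:rho}, and \eqref{E:energy}. The result is
\[
\limsup_{n\to\infty}\Big\|\frac{\sqrt n}{\log n}W_2(\mu_n,\gamma)
-\frac1{\sqrt8}\Big\|_{L^2(\Prob)}\le C\sqrt\eta .
\]
Letting $\eta\to0$ gives convergence in $L^2$, and hence convergence of
the squares in $L^1$.
\end{proof}

\medskip

In \cite[Theorem 2]{Meckes}, a transportation cost inequality is used
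to obtain almost sure weak convergence of $\mu_n$. The same
concentration argument makes Theorem \ref{T:W2} almost sure.

\begin{cor}\label{T:as}
Suppose that \eqref{E:moments} holds and that, for some fixed $K$, the
law $P_j$ of each $X_j$ satisfies $W_2(P,P_j)^2\le2K\,H(P\,|\,P_j)$ for
all probability measures $P$, where $H$ denotes relative entropy. Then
almost surely
\[
\lim_{n\to\infty}\frac n{(\log n)^2}W_2(\mu_n,\gamma)^2=\frac18 .
\]
\end{cor}

\begin{proof}
The hypothesis implies that $\Prob[\abs{F-\E F}\ge t]\le Ce^{-ct^2}$
for every $1$-Lipschitz function $F$ of $(X_0,\dotsc,X_{n-1})$, with
$c,C$ depending only on $K$; see \cite[Chapter 6]{Ledoux}. In
particular the fourth moments are bounded. By Parseval's identity,
$F=\sqrt n\,W_2(\mu_n,\gamma)$ is $1$-Lipschitz, and by Theorem
\ref{T:W2}, $\E F/\log n\to1/\sqrt8$. Now apply the Borel--Cantelli
lemma with $t=(\log n)^{2/3}$.
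\end{proof}

This hypothesis excludes discrete entries. We do not know whether the
limit in Theorem \ref{T:W2} holds almost surely for circulant sign
matrices.

\end{document}
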